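# THE COST OF POINT SAMPLING FOR A STATIONARY SPATIAL PROCESS OF MATÉRN TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process is to be reconstructed on $[0,1]^d$ from its values at freely chosen sites. Its spectral density is continuous, positive and asymptotic to $c|\omega|^{-d-2\nu}$. As the required integrated mean squared error tends to zero, we compare the number of sites needed with the number of Karhunen–Loève coefficients needed. For all $d$ and $\nu$ the ratio is of order $1+d/\nu$, with absolute constants. As $\nu/d\to0$ it is asymptotic to $d/(2\nu)$. In that regime the same factor relates the squared sampling and approximation numbers of the associated Sobolev space. For $d\ge2$ it is attained by systematic sampling on a suitable lattice, while the cubic grid loses a factor that grows faster than exponentially in $d$.

Key words: spatial process, optimal design, kriging, spectral density, aliasing, sampling numbers.

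## 1 Introduction and Results

Kriging gives the best linear predictor of a spatial process once the observation sites are fixed. It does not say how many sites are needed when they are placed as well as possible. Benhenni (2001) computed the asymptotic error of interpolation rules on the cubic grid. He asked whether these rules are asymptotically optimal among systematic samplings, and how dimension and regularity interact for specific processes. We study the second question for processes of Matérn type, with all designs and all linear predictors allowed.

Let $X$ be real, centered and weakly stationary, with covariance $\int e^{i\omega'\mathbf t}\phi(\omega)d\omega$. We assume throughout that $\phi$ is continuous and positive, and that for some $c,\nu>0$

$$|\omega|^{d+2\nu}\phi(\omega)\longrightarrow c\qquad\text{as }|\omega|\to\infty .$$

With $\kappa$ the volume of the unit ball, put

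$$s=\frac{2\nu}{d},\qquad a=1+s,\qquad \alpha=d+2\nu,\qquad b=c\,\kappa^{a}(2\pi)^{-2\nu}.$$

A design is a finite subset $T$ of $D=[0,1]^d$. If $\hat X_T$ is the best linear predictor based on $T$, its error is

$$IMSE(T)=\int_D E\big(X(\mathbf t)-\hat X_T(\mathbf t)\big)^2d\mathbf t .$$

Let $N(\varepsilon)$ be the smallest size of a design with $IMSE(T)\le\varepsilon$.

By Widom (1963), the eigenvalues of the covariance operator on $L^2(D)$ satisfy $\lambda_j\sim bj^{-a}$. The best $n$ linear measurements of any kind are the first $n$ Karhunen–Loève coefficients. Their error is $\sum_{j>n}\lambda_j\sim bn^{-s}/s$, see Ritter (2000). The number of coefficients needed for error $\varepsilon$ is therefore $N_0(\varepsilon)\sim(b/(s\varepsilon))^{1/s}$. Point observations achieve the same rate $n^{-s}$, so their cost is measured by

$$\rho_-=\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{N_0(\varepsilon)},\qquad \rho_+=\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N_0(\varepsilon)} .$$

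For $d=1$ and processes of Brownian type, the results of Su and Cambanis (1993) give the value $\pi^2/6$. For $d>1$, Stein (1999) and Künsch, Agrell and Hamprecht (2005) give spectral formulas for lattice designs, and the latter authors compare different lattices. Those formulas give no lower bound for irregular designs. Our first result holds for every dimension and regularity.

**Theorem 1.** For all $d\ge1$ and $\nu>0$,

$$\max\Big\{1,\ \frac{(1+s)^{-1/s}}{s}\Big\}\le\rho_-\le\rho_+\le(1+s)^{1/s}\Big(1+\frac1s\Big).$$

In particular, both limits lie between $\max\{1,d/(2e\nu)\}$ and $e(1+d/(2\nu))$.

The cost is thus large exactly when $\nu/d$ is small. The main result determines it there, including the constant.

**Theorem 2.** There is an absolute constant $C$ such that, whenever $s\le1/4$,

$$\frac{d}{2\nu}\Big(1-C\sqrt s\,\log\frac1s\Big)\le\rho_-\le\rho_+\le\frac{d}{2\nu}\,(1+Cs).$$

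This covers $d\to\infty$ with $\nu=o(d)$, and also $\nu\to0$ in a fixed dimension. Equivalently, it determines the optimal constant in the error $n^{-s}$ up to a factor $1+o(s)$.

**Example.** The covariance $e^{-|\mathbf t|}$ has $\nu=1/2$. In high dimension, optimally placed observations must be $(1+o(1))\,d$ times as numerous as Karhunen–Loève coefficients to give the same small error.

The same factor appears when weighted integrals of the process are predicted. Let

$$W(T)=\sup_{\|w\|_{L^2(D)}\le1}E\Big(\int_D w\,(X-\hat X_T)\Big)^2,\qquad W_n=\inf_{|T|\le n}W(T).$$

The reproducing kernel Hilbert space $\mathcal H$ of $X$ on $D$ is a Sobolev space of order $\nu+d/2$. The numbers $\sqrt{W_n}$ and $\sqrt{\lambda_{n+1}}$ are the sampling and approximation numbers of its embedding in $L^2(D)$. They are the smallest worst case errors obtainable from $n$ function values and from $n$ linear functionals, respectively.

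**Theorem 3.** There is an absolute constant $C$ such that, whenever $s\le1/4$,

$$\frac{d}{2\nu}\Big(1-C\sqrt s\log\frac1s\Big)\le\liminf_{n\to\infty}\frac{W_n}{\lambda_{n+1}}\le\limsup_{n\to\infty}\frac{W_n}{\lambda_{n+1}}\le\frac{d}{2\nu}\Big(1+Cs\log\frac1s\Big).$$

The closest earlier lower bounds are those of Hinrichs, Krieg, Novak and Vybíral (2022) and of Krieg and Vybíral (2023), obtained from a variant of the Schur product theorem. For periodic Sobolev spaces, Theorem 4 of the latter paper bounds the ratio in Theorem 3 below by $2^{-\alpha}4^{-s}/(8s)$. This has the right order as $\nu\to0$ in a fixed dimension, but it decays exponentially with $d$.

General upper bounds in terms of eigenvalues are known from Dolbeault, Krieg and Ullrich (2023) and from Chkifa, Dolbeault, Krieg and Ullrich (2026). For the integrated error they follow from the volume sampling of Belhadji, Bardenet and Chainais (2020). Our upper bounds in Theorems 1 to 3 are of this kind. We derive them by the barrier method of Batson, Spielman and Srivastava (2012).

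The main contribution is the lower bound, which rests on Lemma 2. That lemma says that no design can filter out the aliasing caused by a power law spectrum. On average over the sphere $|\omega|=r$, the data carry no more information about the frequency $\omega$ than if the spectral mass beyond $r$ were independent measurement noise. The proof splits the spectral density at the exit time of a Brownian motion in frequency space and then uses a renewal equation.

We finally return to systematic sampling. For a lattice $\Lambda$, define $N_\Lambda(\varepsilon)$ like $N(\varepsilon)$, using only the designs $D\cap h\Lambda$, $h>0$. Define $N_{\rm grid}(\varepsilon)$ using only the grids $\{0,1/m,\dots,1\}^d$.

**Theorem 4.** There are absolute constants $C,c_0>0$ such that, for $d\ge2$:

(i) if $s\le1/4$, some lattice $\Lambda$, depending only on $d$ and $\nu$, satisfies

$$\limsup_{\varepsilon\to0}\frac{N_\Lambda(\varepsilon)}{N_0(\varepsilon)}\le\frac d{2\nu}\Big(1+Cs\log\frac1s\Big);$$

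(ii) for every $\nu>0$,

$$\liminf_{\varepsilon\to0}\frac{N_{\rm grid}(\varepsilon)}{N_0(\varepsilon)}\ge(c_0\log d)^{d/2}.$$

So a well chosen systematic design is asymptotically optimal among all designs as $\nu/d\to0$. In high dimension, no linear predictor on the cubic grid comes close.

In all these statements the sample size tends to infinity first. We do not determine $\rho_\pm$ exactly for a fixed value of $s$, and the lattice in (i) is not explicit.

## 2 Proofs

Terms $O(\cdot)$ in $s$ have absolute constants for $s\le1/4$. We use the following consequence of the formula for $N_0$. If the smallest error with $n$ sites is at least $(E+o(1))bn^{-s}$, then $\rho_-\ge(sE)^{1/s}$. If it is at most $(E+o(1))bn^{-s}$, then $\rho_+\le(sE)^{1/s}$.

### Proof of theorem 1

Adding sites if necessary, suppose that $T$ consists of exactly $n$ classes modulo $\mathbb Z^d$, represented by $x_1,\dots,x_n$. For $k\in2\pi\mathbb Z^d$ let $\mathbf e_k=(e^{ik'x_j})_{j\le n}$. Call $g$ a *weight* if it is continuous, positive and $O(|\omega|^{-\alpha})$ at infinity. For a weight $g$ put

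$$K_g(\omega)=\sum_{k\in2\pi\mathbb Z^d}g(\omega+k)\,\mathbf e_k\mathbf e_k^*,\qquad m_g(\omega)=\mathbf e_0^*K_g(\omega)^{-1}\mathbf e_0 .$$

The matrix $K_g$ is continuous. It is positive definite because the $x_j$ are distinct modulo $\mathbb Z^d$. We have

$$\frac1{m_g(\omega)}=\min_{z^*\mathbf e_0=1}z^*K_g(\omega)z=g(\omega)+\min_{z^*\mathbf e_0=1}\sum_{k\ne0}g(\omega+k)|z^*\mathbf e_k|^2. \tag{1}$$

Hence $gm_g\le1$, and

$$G\ge g\quad\Longrightarrow\quad \frac1{m_G}\ge\frac1{m_g}+G-g. \tag{2}$$

**Lemma 1.** Let $g$ be a weight.

(i) If $\phi\ge g$, then $IMSE(T)\ge\int g\,(1-gm_g)$.

(ii) $\int m_g\,g=(2\pi)^dn$, and $\int m_g\,(g*P)\ge(2\pi)^dn$ for every probability measure $P$.

*Proof.* (i) Write $\hat X_T(\mathbf t)=\sum_{x\in T}\ell_x(\mathbf t)X(x)$. Then

$$IMSE(T)=\int\phi(\omega)\int_D\Big|e^{i\omega'\mathbf t}-\sum_x\ell_x(\mathbf t)e^{i\omega'x}\Big|^2d\mathbf t\,d\omega .$$

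Apply Parseval's identity in the orthonormal basis $(e^{i(\omega-k)'\mathbf t})_k$ of $L^2(D)$, and substitute $\xi=\omega-k$. This gives

$$IMSE(T)=\int\sum_k\phi(\xi+k)\,\big|1_{k=0}-z(\xi)^*\mathbf e_k\big|^2d\xi$$

for certain vectors $z(\xi)\in\mathbb C^n$. When $\phi$ is replaced by $g$, the minimum of the integrand over $z$ is $g(\xi)-g(\xi)^2m_g(\xi)$.

(ii) With the unitary matrix $U_k=\mathrm{diag}(\mathbf e_k)$ we have $K_g(\omega+k)=U_k^*K_g(\omega)U_k$. So $\det K_g$ is periodic, and $m_g(\omega+k)=\mathbf e_k^*K_g(\omega)^{-1}\mathbf e_k$. For every $\xi$ it follows that

$$\int m_g(\omega)g(\omega-\xi)d\omega=\int_{[0,2\pi)^d}\mathrm{tr}\big(K_g(\omega)^{-1}K_g(\omega-\xi)\big)d\omega .$$

For $\xi=0$ the trace is $n$. In general, $x\ge1+\log x$ shows that it is at least

$$n+\log\det K_g(\omega-\xi)-\log\det K_g(\omega).$$

The two logarithms have the same integral by periodicity. Now integrate over $\xi$ with respect to $P$. ∎

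Let $f(\omega)=|\omega|^{-\alpha}$ and $f_r=\min(f,r^{-\alpha})$. Let $\sigma_r$ be the uniform probability on the sphere $|\omega|=r$, and let $\gamma_t$ be the density of $N(0,tI)$. For a constant $C_0=C_0(d,\nu)$,

$$f=\int_0^\infty\psi(t)\gamma_t\,dt,\quad\psi(t)=C_0t^{-\nu-1},\qquad\text{and}\qquad\int_{|\omega|>r}f=\frac{\kappa r^{-2\nu}}s. \tag{3}$$

Let $B$ be a standard Brownian motion started at $0$, and let $H_r$ be its exit time from the ball of radius $r$. Then $EH_r=r^2/d$, and $H_r$ has all negative moments. The function $\psi_r(\tau)=E\psi(H_r+\tau)$ is bounded, decreasing and integrable. It is log-convex, being a mixture of log-convex functions. For $\theta\ge0$ define

$$g_{r,\theta}=\int_0^\infty\psi_r(\theta+\tau)\,\sigma_r*\gamma_\tau\,d\tau .$$

**Lemma 2.** The function $g=g_{r,\theta}$ is a weight, $g\le f_r$, and

$$\int m_g\,d\sigma_r\le\frac{(2\pi)^dn}{\int g}. \tag{4}$$

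In particular,

$$\int m_{f_r}\,d\sigma_r\le\frac{(2\pi)^dn}{\int_{|\omega|>r}f}. \tag{5}$$

*Proof.* Since $\sigma_r*\gamma_\tau\le C(d,r)\tau^{-1/2}$, the positive function $g$ is continuous by dominated convergence. By orthogonal invariance, $B_{H_r}$ has law $\sigma_r$ and is independent of $H_r$. The strong Markov property gives, for Borel sets $A$,

$$\int_Ag_{r,0}=E\int_{H_r}^\infty\psi(t)1_A(B_t)\,dt .$$

If $A$ lies outside the ball, the right side equals $\int_Af$ by (3). Thus $g_{r,0}=f$ on $|\omega|\ge r$. Inside the ball, the heat equation and an integration by parts give

$$\Delta g_{r,0}=-2\int_0^\infty\psi_r'(\tau)\,\sigma_r*\gamma_\tau\,d\tau\ge0.$$

By the maximum principle, $g\le g_{r,0}\le f_r$. In view of (2), inequality (5) will follow from (4) with $\theta=0$.

To prove (4), fix $t,\delta>0$ and put

$$u_j=\delta\,\psi_r(\theta+t+(j+1)\delta),\qquad U=\sum_{j\ge0}u_j,\qquad G=\sum_{j\ge0}u_j\,\sigma_r*\gamma_{t+j\delta}.$$

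We have $\gamma_\tau\le(\tau'/\tau)^{d/2}\gamma_{\tau'}$ for $\tau\le\tau'$, and $\psi_r$ decreases. Therefore $G\le(1+\delta/t)^{d/2}g$, and $G$ is a weight.

Define $q_1,q_2,\dots$ by the renewal equations $u_j=\sum_{i=1}^jq_iu_{j-i}$, $j\ge1$. The $q_i$ are nonnegative, as observed by Kaluza (1928). Indeed $q_1>0$, and

$$u_0u_jq_{j+1}=\sum_{i=1}^jq_i\,(u_{j+1}u_{j-i}-u_ju_{j+1-i}),$$

where each bracket is nonnegative by log-convexity. The renewal equations give $1-\sum q_i=u_0/U$ and

$$G=u_0\,\sigma_r*\gamma_t+\sum_{i\ge1}q_i\,G*\gamma_{i\delta}.$$

Multiply by $m_G$, integrate, and use both parts of Lemma 1(ii):

$$(2\pi)^dn\ \ge\ u_0\int m_G\,(\sigma_r*\gamma_t)+(2\pi)^dn\sum_iq_i .$$

Consequently

$$\int m_g\,(\sigma_r*\gamma_t)\le\Big(1+\frac\delta t\Big)^{d/2}\int m_G\,(\sigma_r*\gamma_t)\le\Big(1+\frac\delta t\Big)^{d/2}\frac{(2\pi)^dn}{U}.$$

Let $\delta\to0$ and then $t\to0$. Then $U$ tends to $\int_\theta^\infty\psi_r=\int g$. Since $m_g$ is continuous, Fatou's lemma gives (4). ∎

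*The lower bound.* Fix $0<c'<c$. By the assumption on $\phi$, there is $r_0$ such that $\phi\ge c'F$, where $F=f_{r_0}$. For $r\ge r_0$ put

$$v=\frac{\kappa r^d}{(2\pi)^dn},\qquad p(v)=r^{-\alpha}\int m_F\,d\sigma_r\in[0,1].$$

The value $v_0$ corresponding to $r_0$ tends to $0$ as $n\to\infty$. We have $(2\pi)^dc\,r^{-\alpha}=b(nv)^{-a}$, so Lemma 1(i) in polar coordinates gives

$$IMSE(T)\ge\frac{c'}c\,bn^{-s}\int_{v_0}^\infty v^{-a}\big(1-p(v)\big)dv. \tag{6}$$

Since $F\ge f_r$, relations (3) and (5) give $p(v)\le s/v$ for every design. For large $n$ the integral in (6) is therefore at least

$$\int_s^\infty v^{-a}\Big(1-\frac sv\Big)dv=\frac{s^{-s}}{s(1+s)} .$$

Letting $c'\uparrow c$ gives $\rho_-\ge(1+s)^{-1/s}/s$. Also $N\ge N_0$, so $\rho_-\ge1$.

*The upper bound.* The covariance of $X-\hat X_T$ is the reproducing kernel of $\mathcal H_T=\{u\in\mathcal H:u|_T=0\}$. Its integral operator has infinitely many positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and

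$$IMSE(T)=\sum_j\mu_j,\qquad W(T)=\mu_1=\sup_{0\ne u\in\mathcal H_T}\frac{\|u\|^2_{L^2(D)}}{\|u\|^2_{\mathcal H}}. \tag{7}$$

**Lemma 3.** Let $t>0$, $\Phi=\Phi(t)=\sum_j\lambda_j/(1+t\lambda_j)$ and $t_n=t-n/\Phi$. For every $n\ge0$ there is a design of size $n$ such that

$$1+t_n\mu_1>0\qquad\text{and}\qquad\sum_j\frac{\mu_j}{1+t_n\mu_j}\le\Phi .$$

*Proof.* The case $n=0$ is clear. Suppose that $T$ works for $n$. Give $\mathcal H_T$ the equivalent squared norm $\|u\|_{\mathcal H}^2+t_n\|u\|_{L^2}^2$. Let $P$ denote its reproducing kernel and also the corresponding integral operator. The eigenvalues of $P$ are $\mu_j/(1+t_n\mu_j)$, so $\|P\|<\mathrm{tr}P\le\Phi$.

Put $\delta=1/\Phi$. Since $\delta\|P\|<1$, replacing $t_n$ by $t_{n+1}$ again gives an equivalent norm, with kernel $Q=P(I-\delta P)^{-1}$. Let $y=\mathrm{tr}(PQ)$. From $Q=P+\delta PQ$ we get $\mathrm{tr}Q\le\Phi+\delta y$. The Cauchy–Schwarz inequality gives $y^2\le\Phi\,\mathrm{tr}(PQ^2)$, so

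$$\mathrm{tr}Q^2=y+\delta\,\mathrm{tr}(PQ^2)\ge y+\delta^2y^2=\delta y(\Phi+\delta y)\ge\delta y\,\mathrm{tr}Q .$$

Hence some $x\in D$ satisfies $Q(x,x)>0$ and $\int_DQ(\mathbf t,x)^2d\mathbf t\ge\delta y\,Q(x,x)$. Adding $x$ to $T$ subtracts $Q(\cdot,x)Q(x,\cdot)/Q(x,x)$ from $Q$. The trace becomes at most $\Phi$, and the norm remains equivalent on the smaller space. ∎

The function $t\Phi(t)$ increases continuously from $0$. As $t\to\infty$,

$$t\Phi(t)\sim\beta\,(bt)^{1/a},\qquad\beta=\int_0^\infty\frac{dv}{1+v^a},\qquad s\beta=\frac{\pi s/a}{\sin(\pi s/a)}. \tag{8}$$

Choose $t$ with $t\Phi(t)=n$. Then $t_n=0$, and Lemma 3 gives a design with $IMSE(T)\le n/t\sim\beta^abn^{-s}$. Therefore

$$\rho_+\le\frac{(s\beta)^{a/s}}s. \tag{9}$$

Since $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, we have $s\beta\le a$. This completes the proof. ∎

### Proof of theorem 2

By (8), $s\beta=1+O(s^2)$, so (9) gives the upper bound. For the lower bound we must recover the factor $e$ lost in Theorem 1. We apply Lemma 2 on a larger sphere and move the estimate inward. This leaves room to use the term $G-g$ in (2).

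**Lemma 4.** Let $g$ be a weight with $g*\gamma_\tau\le e^{\eta\tau}g$ for all $\tau>0$. Then for $r<R$,

$$\int m_g\,d\sigma_r\le e^{\eta(R^2-r^2)/d}\int m_g\,d\sigma_R .$$

*Proof.* Start $B$ at a point $\omega$ with $|\omega|=r$. Let $H$ be its exit time from the ball of radius $R$, so that $EH=(R^2-r^2)/d$. Let $z$ attain the minimum in (1) at $\omega$. The function $z^*K_g(\cdot)z$ is a nonnegative combination of translates of $g$. Hence $e^{-\eta t}z^*K_g(B_t)z$ is a continuous nonnegative supermartingale. Optional stopping and (1) give

$$\frac1{m_g(\omega)}\ge E\,\frac{e^{-\eta H}}{m_g(B_H)} .$$

Two applications of Jensen's inequality yield

$$\log m_g(\omega)\le\eta EH+E\log m_g(B_H)\le\eta EH+\log Em_g(B_H).$$

Exponentiate and average over $\omega$. ∎

Let $s\le1/4$, $r\ge r_0$ and $R=s^{-1/d}r$. We claim that some weight $g\le f_R$ satisfies

$$\int m_g\,d\sigma_r\le e^{O(\sqrt s\log(1/s))}\,\frac{(2\pi)^dn}{\int_{|\omega|>R}f}. \tag{10}$$

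*Case $\nu\ge\sqrt s$.* Take $g=f_R$. We have $\Delta f=\alpha(2\nu+2)|\omega|^{-2}f$, and the radial derivative of $g$ jumps downward at $R$. Thus $\frac12\Delta g\le\eta g$ as distributions, with $\eta=\alpha(\nu+1)/R^2$. The heat equation and Gronwall's inequality give $g*\gamma_\tau\le e^{\eta\tau}g$. Moreover

$$\frac{\eta(R^2-r^2)}d=a(\nu+1)(1-s^{2/d})\le as\Big(1+\frac1\nu\Big)\log\frac1s\le a(s+\sqrt s)\log\frac1s .$$

So (10) follows from Lemma 4 and (5).

*Case $\nu<\sqrt s$.* Take $g=g_{R,\theta}$ with $\theta=R^2/(d\nu)$. For $u,\tau\ge0$,

$$\psi_R(\theta+u)\le(1+\tau/\theta)^{\nu+1}\psi_R(\theta+u+\tau).$$

Hence Lemma 4 applies with $\eta=(\nu+1)/\theta$, and $\eta R^2/d=\nu(\nu+1)$. Let $Z$ be a standard normal vector. Since $\nu\le1$, Jensen's inequality and (3) give

$$\int g=\frac{C_0}\nu E(H_R+\theta)^{-\nu}\ge\frac{C_0}\nu\Big(\frac{R^2}d\Big)^{-\nu}\Big(1+\frac1\nu\Big)^{-\nu},$$

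$$\int_{|\omega|>R}f=\frac{C_0}\nu R^{-2\nu}E|Z|^{2\nu}\le\frac{C_0}\nu\Big(\frac{R^2}d\Big)^{-\nu}.$$

Now $\nu(\nu+1)+\nu\log(1+1/\nu)=O(\sqrt s\log(1/s))$. So (10) follows from Lemma 4 and (4).

Since $R^{2\nu}=s^{-s}r^{2\nu}$, inequality (10) implies

$$r^{-\alpha}\int m_g\,d\sigma_r\le\frac{As}v,\qquad A=\exp\Big(C_1\sqrt s\log\frac1s\Big),$$

with an absolute constant $C_1$. We have $F\ge f_R\ge g$ everywhere. On $|\omega|=r$ we also have $F-g\ge r^{-\alpha}-R^{-\alpha}\ge(1-s)r^{-\alpha}$. By (2), on this sphere,

$$r^{-\alpha}m_F\le\frac{r^{-\alpha}m_g}{1+(1-s)r^{-\alpha}m_g}.$$

The right side is increasing and concave in $m_g$. With $y=v/(As)$, Jensen's inequality gives $p(v)\le1/(1-s+y)$. Hence, for every design and all $v\ge v_0$,

$$1-p(v)\ge\frac{(y-s)_+}{1+y}. \tag{11}$$

Use $(y-s)_+\ge y-\sqrt{sy}$. For large $n$, the integral in (6) is at least

$$(As)^{-s}\int_0^\infty\frac{y^{-s}-\sqrt s\,y^{-s-1/2}}{1+y}\,dy=(As)^{-s}\Big(\frac\pi{\sin\pi s}-\frac{\pi\sqrt s}{\cos\pi s}\Big)\ge\frac{(As)^{-s}}s\,(1-5s^{3/2}).$$

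Letting $c'\uparrow c$ and using Bernoulli's inequality, we obtain

$$\rho_-\ge\frac{(1-5s^{3/2})^{1/s}}{As}\ge\frac{1-5\sqrt s}{As}.\qquad∎$$

### Proof of theorem 3

For the upper bound, apply Lemma 3 with $t\Phi(t)=sn/a$. Then $t_n=-t/s$, so $\mu_1<s/t$. By (8),

$$\frac st\sim s^{-1-2s}(as\beta)^a\,bn^{-a}=\frac1s\Big(1+O\Big(s\log\frac1s\Big)\Big)bn^{-a}.$$

For the lower bound, fix $0<L<1$ and replace $X$ by $X(L\,\cdot)$. The cube becomes $[0,1/L]^d$, the constant $c$ becomes $cL^{2\nu}$, and $W(T)$ is divided by $L^d$. Since $L$ may tend to $1$ at the end, it suffices to prove the lower bound, with $bn^{-a}$ in place of $\lambda_{n+1}$, on this larger cube.

Choose a smooth real function $\chi$, supported in the larger cube, with $\sum_{j\in\mathbb Z^d}\chi^2(\cdot+j)=1$. Inequality (11) still applies, because it involves the sites only modulo $\mathbb Z^d$. Taking $y=\sqrt s$ there, we find for large $n$ a frequency $\xi$ such that $E_0=F(\xi)\big(1-F(\xi)m_F(\xi)\big)$ satisfies

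$$(2\pi)^dc\,E_0\ge bn^{-a}\,\frac{A^{-a}}s\cdot\frac{1-\sqrt s}{1+\sqrt s}. \tag{12}$$

Define the absolutely convergent series

$$u(\mathbf t)=\sum_ku_ke^{i(\xi+k)'\mathbf t},\qquad u_k=F(\xi+k)\big(1_{k=0}-F(\xi)\,\mathbf e_k^*K_F(\xi)^{-1}\mathbf e_0\big).$$

Direct computation gives $\sum u_k\mathbf e_k=0$, so $u$ vanishes on $T$. It also gives

$$u_0=\sum_k\frac{|u_k|^2}{F(\xi+k)}=E_0.$$

Let $J$ be the Fourier multiplier with symbol $F^{-1/2}$. With norms taken in $L^2(\mathbb R^d)$, the choice of $\chi$ and the bound $\phi\ge c'F$ give

$$\|\chi u\|^2=\sum|u_k|^2\ge E_0^2,\qquad\|\chi Ju\|^2=E_0,\qquad\|\chi u\|_{\mathcal H}^2\le\frac{\|J(\chi u)\|^2}{(2\pi)^dc'}.$$

The Fourier transform of $J(\chi u)-\chi Ju$ is

$$\sum_ku_k\big(F(\omega)^{-1/2}-F(\xi+k)^{-1/2}\big)\hat\chi(\omega-\xi-k).$$

By the mean value theorem, the bracket is at most a constant times $(1+|\xi+k|)^{\alpha/2-1}(1+|\omega-\xi-k|)^{\alpha/2+2}$ in modulus. Since $\hat\chi$ decreases rapidly, the Cauchy–Schwarz inequality gives, for every $\delta>0$,

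$$\|J(\chi u)-\chi Ju\|\le C'\Big(\sum_k|u_k|^2(1+|\xi+k|)^{\alpha-2}\Big)^{1/2}\le\delta\sqrt{E_0}+C_\delta\|\chi u\| .$$

These constants do not depend on $n$, $T$ or $\xi$. Formula (7) is unchanged if complex functions are allowed, so

$$W(T)\ge(2\pi)^dc'\big((1+\delta)E_0^{-1/2}+C_\delta\big)^{-2}.$$

Insert (12) and let $n\to\infty$. Then let $\delta\to0$, $c'\uparrow c$ and $L\uparrow1$. ∎

### Proof of theorem 4

(i) Let $\Lambda$ have covolume one, and let $\Gamma$ be its dual lattice multiplied by $2\pi$. Put $S(\omega)=\sum_{k\in\Gamma\setminus0}f(\omega+k)$. The error of an infinite lattice is classical (see Künsch, Agrell and Hamprecht, 2005). We first check that the boundary of $D$ costs nothing asymptotically:

$$\limsup_{h\to0}h^{-2\nu}IMSE(D\cap h\Lambda)\le c\int\frac{fS}{f+S}. \tag{13}$$

The process $Y_h(\mathbf t)=h^{-\nu}X(h\mathbf t)$ has spectral density $h^{-\alpha}\phi(\omega/h)$. This tends to $cf$ and is bounded by a constant times $f$. Let $M$ be smooth, real, even and compactly supported, equal to $1$ near $0$ and to $0$ near $\Gamma\setminus0$. Let $\ell$ be its inverse Fourier transform, and predict $Y_h(\mathbf t)$ by $\sum_{x\in\Lambda}\ell(\mathbf t-x)Y_h(x)$. By Poisson summation and dominated convergence, the mean squared error averaged over a cell tends to

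$$c\int\big(f(1-M)^2+SM^2\big)=c\int\frac{fS}{f+S}+c\int(f+S)\Big(M-\frac f{f+S}\Big)^2. \tag{14}$$

Suppose that $\mathbf t\in h^{-1}D$ is at distance at least $h^{-1/2}$ from the boundary. Since $\ell$ decreases rapidly, omitting the sites outside $h^{-1}D$ changes the predictor by $o(1)$ in quadratic mean, uniformly in $\mathbf t$.

The remaining points form a vanishing fraction of the cube. There we use polynomial interpolation of degree $\lfloor\nu\rfloor$ on a nearby translate, inside the cube, of a fixed unisolvent subset of $\Lambda$. Its mean squared error is at most a constant times $\int\min(1,|\omega|^{2\lfloor\nu\rfloor+2})f<\infty$.

Finally, the last term of (14) can be made arbitrarily small. Take $M=f/(f+S)$, modified by smooth cutoffs near $0$, near $\Gamma\setminus0$ and near infinity. The integrand is then at most $S$ on the first region and at most $f$ on the others. This proves (13).

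Siegel's (1945) mean value theorem provides, for $d\ge2$, a probability distribution on lattices $\Gamma$ of covolume $(2\pi)^d$ such that

$$E\sum_{k\in\Gamma\setminus0}G(k)=(2\pi)^{-d}\int G$$

for all measurable $G\ge0$. Put $v(\omega)=\kappa|\omega|^d/(2\pi)^d$. For each $\omega$, the mean measure of the points $v'=v(\omega+k)$, $k\ne0$, is then Lebesgue measure on $(0,\infty)$. In particular, the sum of $(v')^{-a}$ over $v'>s^2$ has mean $\mu=s^{-1-2s}$.

For $w>0$ the function $x\mapsto wx/(w+x)$ is concave, subadditive and at most $\min(w,x)$. Split $S$ according to whether $v'>s^2$. The mean of the right side of (13), divided by $b$, is then at most

$$\int_0^\infty\frac{\mu\,dv}{1+\mu v^a}+\int_0^{s^2}\!\!\int_0^\infty\max(v,v')^{-a}\,dv\,dv'=\beta\mu^{s/a}+O(s)\le\frac{\mu^s}s\big(1+O(s^2)\big).$$

Some lattice does at least as well as this mean. Since $|D\cap h\Lambda|\sim h^{-d}$, the limit superior in (i) is at most $\mu(1+O(s))$, as required.

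(ii) The grid has $(m+1)^d$ sites and $n=m^d$ classes modulo $\mathbb Z^d$. Two vectors $\mathbf e_k$ are equal if their indices are congruent modulo $2\pi m\mathbb Z^d$, and orthogonal otherwise. Thus

$$\frac1{m_F(\omega)}=\sum_{j\in\mathbb Z^d}F(\omega+2\pi mj).$$

For $\omega\in Q_m=[-\pi m,\pi m]^d$, the largest term of this sum is $F(\omega)$. Hence $\int F^2m_F\le\int_{Q_m}F$. Let $\Theta$ be uniform on the unit sphere. For large $m$, Lemma 1(i) gives

$$IMSE\ge c'\int_{\omega\notin Q_m}f=\frac{c'}c\cdot\frac{bn^{-s}}s\,\kappa^{-s}E\big(2\|\Theta\|_\infty\big)^{2\nu}.$$

By Jensen's inequality, the limit inferior in (ii) is at least

$$\kappa^{-1}\exp\big(d\,E\log(2\|\Theta\|_\infty)\big).$$

Write $\Theta=Z/|Z|$ with $Z$ standard normal. We have $E\log|Z|\le\frac12\log d$ and $\kappa\le(2\pi e/d)^{d/2}$. The usual estimate for Gaussian maxima gives $E\log\|Z\|_\infty\ge\frac12\log\log d-C$, with an absolute constant $C$. Together these prove (ii). ∎
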